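\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Contagion with Many Servers: The Number of Infections in the $GI/GI/c$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study infection in the stationary first-come, first-served $GI/GI/c$ queue with utilization $\rho<1$. Each customer is infectious with probability $p$, and transmission requires an overlap longer than $\ell$. Newman and Pender showed that in the $M/M/1$ queue the number of transmissions received by a susceptible customer is geometric, apart from an extra mass at zero. We prove that their law, with one parameter adjusted, approximates every such $GI/GI/c$ queue whose inter-arrival and service times have finite third moments and are not both deterministic. The error is $O(c(1-\rho))$ in Kolmogorov distance and $O(cp)$ in Wasserstein distance, uniformly in the threshold. The constants depend only on bounds for the normalized moments. In particular, the probability of infection is determined to within $O(c\min\{p,1-\rho\})$. Both orders are optimal, and the third moment condition on service times cannot be dropped. For one server we also find the exact probability of infection in terms of the sojourn time distribution. This corrects the $G/M/1$ formula of Newman and Pender and replaces their $M/G/1$ approximation by an identity.
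\end{abstract}

\section{Introduction}\label{sec:intro}

Customers who wait in the same room expose one another to disease, and the length of the exposure depends on congestion. Queueing models can therefore translate staffing and demand into infection risk. Kang et al.~\cite{kang} developed this idea through the overlap of sojourn times, and Palomo and Pender~\cite{palomo} studied the overlap distribution in the single server queue.

Newman and Pender~\cite{np} consider a model in which each arrival is infectious with probability $p$ and transmits to any susceptible customer with whom they overlap for longer than $\ell$. Let $N_I$ be the number of transmissions that a tagged susceptible customer receives. For the $M/M/1$ queue, Theorems 3.14 and 4.12 of \cite{np} give
\begin{equation}\label{eq:np}
\PP(N_I\ge k)=\left(\frac{2\lambda p}{\mu-\lambda+2\lambda p}\right)^k e^{-(\mu-\lambda)\ell},\qquad k\ge1 .
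\end{equation}
The case $k=1$ is the probability of infection. Their derivation uses memorylessness and the fact that customers leave in order of arrival. The first problem they leave open is the queue with many servers, where customers can overtake each other.

In this paper, we show that \eqref{eq:np} extends, with an error of optimal order, to any number of servers and to general distributions. Consider a queue with $c$ servers, inter-arrival time $T$ with mean $1/\lambda$, service time $S$ with mean $1/\mu$, and $\rho=\lambda/(c\mu)<1$. Define
\begin{equation}\label{eq:g}
v=\Var[\lambda T]+\Var[\mu S],\qquad
\theta=\frac{2(c\mu-\lambda)}{v},\qquad
g_k=\left(\frac{2\lambda p}{\theta+2\lambda p}\right)^k e^{-\theta\ell}.
\end{equation}
For the $M/M/1$ queue, $g_k$ is the right side of \eqref{eq:np}. Suppose that for some $\Lambda\ge1$,
\begin{equation}\label{eq:assume}
\EE[(\lambda T)^3]\le\Lambda,\qquad \EE[(\mu S)^3]\le\Lambda,\qquad v\ge1/\Lambda .
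\end{equation}
Our main result, Theorem~\ref{thm:main}, states that
\[
\sup_{k\ge1}\big|\PP(N_I\ge k)-g_k\big|\le Kc(1-\rho),
\qquad
\sum_{k\ge1}\big|\PP(N_I\ge k)-g_k\big|\le Kcp,
\]
where $K$ depends only on $\Lambda$. The bounds hold for all $c$, $\rho$, $p$ and $\ell$. They are most informative when $c(1-\rho)$, the mean number of idle servers, is small. We do not compute a numerical value for $K$.

\subsection{Contributions of the paper}
We address four questions.
\begin{itemize}
\item How many times is a customer infected when there are many servers? Under \eqref{eq:assume}, Theorem~\ref{thm:main} approximates the whole distribution.
\item How large is the error in the probability of infection and in the mean number of infections? Corollary~\ref{cor:main} bounds these by $Kc\min\{p,1-\rho\}$ and $Kcp$.
\item Can the bounds be improved? Proposition~\ref{prop:sharp} shows that their orders are attained. It also shows that the $M/G/1$ queue violates them whenever the service time has finite variance and infinite third moment.
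\item What is the exact probability of infection with one server? Theorem~\ref{thm:single} answers this for the $GI/GI/1$ queue in terms of the sojourn time distribution, with a closed form for $GI/M/1$.
\end{itemize}

\subsection{Comparison to prior work}

\subsubsection{Probability and number of infections}
Beyond \eqref{eq:np}, the paper \cite{np} states a formula for the $G/M/1$ queue and proposes an approximation for the $M/G/1$ queue. We show in Section~\ref{sec:single} that the former is valid for all $p$ only when arrivals are Poisson. Kang et al.~\cite{kang} compute the mean number of transmissions in Markovian models, including $M/M/c$.

The closest distributional results are those of Boxma~\cite{boxma}, who counts all customers whose visits overlap that of a tagged customer. This is the case $\ell=0$. That paper gives the generating function for the $M/G/1$, $M/G/1/N$, $M/M/c$ and $G/M/c$ queues, and an approximation for $M/G/c$. It therefore covers our $GI/M/1$ and $M/G/1$ probabilities at $\ell=0$. Our results allow any threshold, and they allow arrivals and services to be general at the same time. To our knowledge, Theorem~\ref{thm:main} is the first error bound for this count in the $GI/GI/c$ queue, even at $\ell=0$.

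\subsubsection{Waiting times in heavy traffic}
The rate $\theta$ comes from the exponential approximation of the waiting time, due to Kingman~\cite{kingman} for one server and to K\"ollerstr\"om~\cite{koll} for several. Error bounds appear in \cite{koll} and, through Stein's method for one server, in \cite{gaunt}. Li and Goldberg~\cite{li} and Hong~\cite{hong} bound the queue length uniformly in $c$. As explained in \cite{hong}, the comparison with one fast server is standard, and its main obstacle is the dependence between idleness and unfinished services.

Section~\ref{sec:wait} follows this tradition and proves the waiting time estimates in the form that we need. These estimates alone do not determine $N_I$. The customers ahead of the tagged customer both create the wait and contribute to the count, so the two are dependent. Section~\ref{sec:many} deals with this dependence.

\subsection{Notation of the paper}
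Customers are indexed by $n\in\mathbb Z$, and the tagged customer has index $0$.
\begin{itemize}
\item Customer $n$ arrives at time $A_n$, with $A_0=0$ and $T_n=A_{n+1}-A_n$. Their service time is $S_n$ and their waiting time is $W_n$.
\item Their service starts at $C_n=A_n+W_n$ and ends at $D_n=C_n+S_n$. Their sojourn time is $V_n=W_n+S_n$. We omit the index when only the distribution matters.
\item $F$ and $B$ are the numbers of earlier and later customers who overlap the tagged customer for longer than $\ell$, and $N=F+B$.
\item $N_I$ is the number of these $N$ customers who are infectious, and $I=\{N_I\ge1\}$.
\end{itemize}

\subsection{Organization of paper}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:single} gives the exact results for one server. Section~\ref{sec:wait} estimates the waiting time and workload with many servers. Section~\ref{sec:many} proves the main theorem. Section~\ref{sec:sharp} contains a numerical comparison and shows that the bounds are sharp. Section~\ref{sec:conclusion} concludes.

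\section{Stochastic Infection Model}\label{sec:model}

The sequences $(T_n)$ and $(S_n)$ are independent, and each is i.i.d.\ and positive with finite mean. Service is first-come, first-served and $\rho<1$. Let $w_n$ be the vector of server workloads found by customer $n$, in increasing order. Its first coordinate is $W_n$, and
\begin{equation}\label{eq:kw}
w_{n+1}=\operatorname{sort}\big((w_n^1+S_n-T_n)^+,\,(w_n^2-T_n)^+,\dots,(w_n^c-T_n)^+\big).
\end{equation}
By steady state we mean the limit as $m\to\infty$ of the system that customer $-m$ finds empty. This limit is finite and stationary \cite{kw,loynes}. We use three of its properties. First, $w_n$ is independent of $(S_m,T_m)_{m\ge n}$. Second, $w_n$ is nondecreasing in each service time, because \eqref{eq:kw} is monotone. Third, $C_n$ is nondecreasing in $n$.

The overlap of customers $0$ and $n$ is
\[
O_n=\big(\min\{D_0,D_n\}-\max\{A_0,A_n\}\big)^+ .
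\]
For a threshold $\ell\ge0$ we have $F=\#\{n<0:O_n>\ell\}$ and $B=\#\{n>0:O_n>\ell\}$. The customers other than $0$ are infectious with probability $p\in(0,1]$, independently of each other and of the queue. As in \cite{np}, a newly infected customer does not transmit. Given $N$, the count $N_I$ is therefore binomial with parameters $N$ and $p$.

\section{Probability of Infection with One Server}\label{sec:single}

In this section $c=1$, and we do not assume \eqref{eq:assume}. We begin with the joint distribution of the two counts.

\begin{lemma}\label{lem:joint}
Let $i,j\ge0$ with $i+j\ge1$. Let $\tau_i$ and $\tau_j'$ be sums of $i$ and $j$ inter-arrival times, and let $\Sigma_i$ be a sum of $i$ service times. If these sums and $V$ are independent, then
\[
\PP(F\ge i,\,B\ge j)=\PP\big(V>\ell+\tau_i+(\tau_j'-\Sigma_i)^+\big).
\]
\end{lemma}
\begin{proof}
Departures are ordered, so the event on the left is $\{D_{-i}>\ell,\ D_0>\ell+A_j\}$. If $i$ or $j$ is zero, the corresponding condition is implied by the other one. When $D_{-i}>\ell$, customers $-i+1,\dots,0$ have all arrived by time $D_{-i}$, and so $D_0=D_{-i}+S_{-i+1}+\dots+S_0$. Finally, $D_{-i}=V_{-i}-|A_{-i}|$, where $V_{-i}$ is independent of $(T_n)_{n\ge-i}$ and $(S_n)_{n>-i}$.
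\end{proof}

We now apply the lemma to the nearest infectious customer on each side. Let $G$ and $G'$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $p$, independent of the sums. Write $\tau=\tau_G$, $\Sigma=\Sigma_G$ and $\tau'=\tau'_{G'}$.

\begin{theorem}\label{thm:single}
For the $GI/GI/1$ queue in steady state, with $H(x)=\PP(V>x)$,
\begin{equation}\label{eq:single}
\PP(I)=\EE\Big[2H(\ell+\tau)-H\big(\ell+\tau+(\tau'-\Sigma)^+\big)\Big].
\end{equation}
For $0<p<1$ this has the following special cases.
\begin{enumerate}
\item[(a)] In the $GI/M/1$ queue, let $\mathcal L(x)=\EE[e^{-xT}]$ and let $\rho^*\in(0,1)$ solve $\rho^*=\mathcal L(\mu-\mu\rho^*)$. Put $\gamma=\mu(1-(1-p)\rho^*)$ and $q=\mu p\rho^*/\gamma$. Then
\[
\PP(I)=\left(q+(1-q)\frac{p\mathcal L(\gamma)}{1-(1-p)\mathcal L(\gamma)}\right)e^{-\mu(1-\rho^*)\ell}.
\]
\item[(b)] In the $M/G/1$ queue, put $\alpha=\lambda p$, $\beta=\EE[e^{-\alpha S}]$, $\kappa=\lambda(1-p)(1-\beta)$ and $\Psi(x)=\EE[e^{-x(V-\ell)^+}]$. Then
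\[
1-\PP(I)=\Big(1-\frac{\alpha\beta}{\kappa}\Big)\Psi(\alpha)+\frac{\alpha\beta}{\kappa}\Psi(\alpha+\kappa).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $-G$ and $G'$ are the indices of the nearest infectious customers, then $I=\{F\ge G\}\cup\{B\ge G'\}$. Inclusion--exclusion and Lemma~\ref{lem:joint} give \eqref{eq:single}.

(a) It is classical that $H(x)=e^{-\eta x}$ with $\eta=\mu(1-\rho^*)$; see \cite{asmussen}. Note that $\eta=(1-q)\gamma$. We have $\EE[e^{-\eta\tau};G=n]=p(1-p)^{n-1}(\rho^*)^n$, and these terms sum to $q$. Under the probability measure with density $e^{-\eta\tau}/q$, the variable $G$ is geometric with parameter $\gamma/\mu$, so $\Sigma$ is exponential with rate $\gamma$. Hence for $t\ge0$,
\[
\EE\big[e^{-\eta\tau-\eta(t-\Sigma)^+}\big]
=q\,\frac{\gamma e^{-\eta t}-\eta e^{-\gamma t}}{\gamma-\eta}
=e^{-\eta t}-(1-q)e^{-\gamma t}.
\]
Set $t=\tau'$ and substitute in \eqref{eq:single}, using $\EE[e^{-\eta\tau'}]=q$ and $\EE[e^{-\gamma\tau'}]=p\mathcal L(\gamma)/(1-(1-p)\mathcal L(\gamma))$.

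(b) Now $\tau$ and $\tau'$ are exponential with rate $\alpha$. Given $\tau=t$, the variable $G-1$ is Poisson with mean $\lambda(1-p)t$, so $\EE[e^{-\alpha\Sigma}\mid\tau=t]=\beta e^{-\kappa t}$. By \eqref{eq:single}, $\PP(I)$ is the average over $y=(V-\ell)^+$ of
\begin{align*}
\PP(\tau<y)+\PP(\tau<y,\ \tau'\ge y-\tau+\Sigma)
&=1-e^{-\alpha y}+\int_0^y\alpha e^{-\alpha t}e^{-\alpha(y-t)}\beta e^{-\kappa t}\,dt\\
&=1-e^{-\alpha y}+\frac{\alpha\beta}{\kappa}\big(e^{-\alpha y}-e^{-(\alpha+\kappa)y}\big).\qedhere
\end{align*}
\end{proof}

\begin{remark}
Theorem 5.2 of \cite{np} has $2q/(1+q)$ in place of the first factor in (a). The two agree exactly when $\mathcal L(\gamma)=\mu\rho^*/(\mu\rho^*+\gamma)$. As $p$ varies, $\gamma$ runs through an interval. By analyticity, they agree for all $p$ if and only if $T$ is exponential.
\end{remark}

\begin{remark}
Lemma~\ref{lem:joint} shows that $F$ and $B$ have the same distribution. This proves the first clause of Conjecture 3.10 of \cite{np} for the $GI/GI/1$ queue. With Poisson arrivals it gives $\EE[N]=2\lambda\EE[(V-\ell)^+]$, which is their Conjecture 5.6 after multiplying by $1-p$. The symmetry behind the factor of two already appears in \cite{kang}. The second clause of Conjecture 3.10 asserts equal infection probabilities given the sojourn time, and it is false. In the $M/D/1$ queue with $\ell<1/\mu$, the event $V_0=1/\mu$ has probability $1-\rho$. On it $F=0$, while $B>0$ with positive probability.
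\end{remark}

\section{Waiting Time and Workload with Many Servers}\label{sec:wait}

We now allow any $c$ and assume \eqref{eq:assume}. Until the statement of Theorem~\ref{thm:main}, we choose the time unit so that $\lambda=1$ and we assume $\rho\ge1/2$. The letter $K$ denotes a positive constant that depends only on $\Lambda$ and may change from line to line. Put
\[
\eps=1-\rho,\quad s_n=S_n/c,\quad \xi_n=s_n-T_n,\quad
\sigma_k=\sum_{i=1}^k s_{-i},\quad R_k=\sum_{i=1}^k\xi_{-i}=\sigma_k+A_{-k}.
\]
Then $\EE[s]=\rho$, $\EE[s^3]\le\Lambda$ and $\EE[\xi]=-\eps$. Also $\theta=2\eps/(\rho v)$ lies between $\eps/K$ and $K\eps$. We write $\varphi(x)=\min\{1,e^{-\theta x}\}$ for $x\in\mathbb R$, and we will use the elementary bound
\begin{equation}\label{eq:rates}
\sup_{x\ge0}|e^{-ax}-e^{-bx}|\le|a-b|/\min\{a,b\},\qquad a,b>0 .
\end{equation}

Let $X_n$ be the average of the coordinates of $w_n$, so that $W_n\le X_n$. By \eqref{eq:kw},
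\begin{equation}\label{eq:X}
X_{n+1}=X_n+\xi_n+J_n,\qquad J_n=\frac1c\sum_{i=1}^c\big(T_n-w_n^i-S_n\one\{i=1\}\big)^+ .
\end{equation}
The idle time $J_n$ lies in $[0,T_n]$ and is nonincreasing in each service time. If $J_n>0$, then $W_{n+1}=0$.

\subsection{Exponential approximation}

Our first lemma is a form of the usual stationary balance argument.

\begin{lemma}\label{lem:exp}
Let $Y,Y'\ge0$ have the same distribution. Suppose that $Y'=Y+\xi+L$, where $\xi=s-T$ is independent of $Y$ and $0\le L\le T$. Then $\EE[L]=\eps$ and
\begin{equation}\label{eq:conc}
\PP(x\le Y\le x+y)\le K\eps(1+y),\qquad x\in\mathbb R,\ y\ge0 .
\end{equation}
If also $\EE[L(Y'+L)]\le b\eps$ for some $b\ge1$, then
\[
\sup_x|\PP(Y>x)-\varphi(x)|\le Kb\eps,\qquad \int_{\mathbb R}|\PP(Y>x)-\varphi(x)|\,dx\le Kb .
\]
\end{lemma}
\begin{proof}
If two variables have the same distribution and an integrable difference, then the difference has mean zero, by truncation and dominated convergence. Hence $\EE[L]=\eps$ and
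\begin{equation}\label{eq:balance}
\EE\big[(Y'-x)^+-(Y-x)^+\big]=0 .
\end{equation}
Let $h(u)=\EE[(\xi-u)^+]$ for $u\ge0$ and $h(u)=\EE[(u-\xi)^+]$ for $u<0$. Then
\[
\EE\big[(y+\xi-x)^+\big]-(y-x)^+=h(x-y)-\eps\one\{y>x\}.
\]
Moreover $\int h=\EE[\xi^2]/2$ and $\int|u|h(u)\,du=\EE|\xi|^3/6$. Let $\chi$ be independent of $Y$ with density $2h/\EE[\xi^2]$. Since $\EE[\xi^2]=\Var[T]+\rho^2\Var[\mu S]+\eps^2\ge v/4$, we have $\EE|\chi|\le K$. Let $\zeta$ have density $\eps^{-1}\PP(Y'-L<u<Y')$, and put $\theta_0=2\eps/\EE[\xi^2]$. Equation \eqref{eq:balance} now says that the density of $Y+\chi$ at $x$ is
\begin{equation}\label{eq:density}
\theta_0\big(\PP(Y>x)-\PP(\zeta>x)\big).
\end{equation}
This is at most $\theta_0\le K\eps$. Since $\PP(|\chi|\le2\EE|\chi|)\ge1/2$, we obtain \eqref{eq:conc}.

Under the additional assumption, $\EE|\zeta|\le b$. Let $d(x)=\PP(Y+\chi>x)-\min\{1,e^{-\theta_0x}\}$. By \eqref{eq:density}, $d'+\theta_0d=\theta_0\psi$ almost everywhere, where
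\[
\psi(x)=\PP(Y+\chi>x)-\PP(Y>x)+\PP(\zeta>x)-\one\{x<0\}.
\]
We have $\|\psi\|_1\le\EE|\chi|+\EE|\zeta|\le Kb$. As $d$ is bounded, $d(x)=\int_{-\infty}^x\theta_0e^{-\theta_0(x-u)}\psi(u)\,du$. Thus $\|d\|_\infty\le Kb\eps$ and $\|d\|_1\le Kb$.

Replacing $Y+\chi$ by $Y$ changes the tail function by at most $K\eps$ uniformly, by \eqref{eq:conc}, and by at most $\EE|\chi|$ in $L^1$. Finally $|\EE[\xi^2]-\rho v|\le K\eps$, so $|1/\theta_0-1/\theta|\le K$. Replacing $\theta_0$ by $\theta$ therefore costs at most $K$ in $L^1$ and, by \eqref{eq:rates}, at most $K\eps$ uniformly.
\end{proof}

We first apply this to one server working at speed $c$. Its waiting time is
\[
U_n=\sup_{k\ge0}\sum_{i=1}^k\xi_{n-i},
\]
and $U_1=U_0+\xi_0+L$ with $L=(-U_0-\xi_0)^+$. If $L>0$, then $U_1=0$ and $U_0\le T_0$. So \eqref{eq:conc} gives $\EE[L(U_1+L)]\le K\eps\EE[T^2(1+T)]\le K\eps$, and
\begin{equation}\label{eq:U}
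\sup_x|\PP(U>x)-\varphi(x)|\le K\eps .
\end{equation}

\subsection{Customers who are still in service}

With many servers, some earlier customers are unfinished when the tagged customer starts service. Following an idea of Kiefer and Wolfowitz~\cite{kw}, we bound their work using the service times alone. For $j\ge1$ and $k\ge0$ define
\[
E_j=\Big\{\sum_{i=1}^{j-1}\min\{s_{-i},1\}\le c(1+s_{-j})\Big\},\qquad
\Delta^{(k)}=\sum_{j=1}^k s_{-j}\one_{E_j},\qquad \Delta=\Delta^{(\infty)}.
\]
By the Cauchy--Schwarz inequality, $\rho^2\le\EE[\min\{s,1\}]\,\EE[s+s^2]$. Hence $\EE[\min\{s,1\}]\ge2a$ for some $a>0$ that depends only on $\Lambda$. Let $E_j^*$ be the event that the sum in $E_j$ is at most $a(j-1)$. Then, using Hoeffding's inequality,
\begin{equation}\label{eq:split}
E_j\subseteq E_j^*\cup\{a(j-1)\le c(1+s_{-j})\},\qquad \PP(E_j^*)\le e^{-2a^2(j-1)} .
\end{equation}

\begin{lemma}\label{lem:unfinished}
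We have $\EE\big[\sum_{j\ge1}(1+s_{-j})\one_{E_j}\big]\le Kc$. On every sample path,
\[
X_0\le W_0+\Delta\qquad\text{and}\qquad C_0\ge C_{-k}+\sigma_k-\Delta^{(k)}\quad(k\ge0).
\]
\end{lemma}
\begin{proof}
The event $E_j^*$ is independent of $s_{-j}$. By \eqref{eq:split}, the expectation is at most
\[
K+\EE\big[(1+s)(1+c(1+s)/a)\big]\le Kc .
\]

Suppose that $D_{-j}>C_0$. Then each customer $-i$ with $0<i<j$ starts service in $[C_{-j},D_{-j}]$ and receives at least $\min\{S_{-i},c\}$ units of service in $[C_{-j},D_{-j}+c]$. The servers can do at most $c(S_{-j}+c)$ units of work in that interval. Dividing by $c$ shows that $E_j$ occurs.

It follows that the work of earlier customers remaining at time $C_0$ is at most $c\Delta$. At time $0$ this work is $cX_0$, and it falls by at most $cW_0$ by time $C_0$. This gives the first inequality. Similarly, customers $-k,\dots,-1$ receive at least $c(\sigma_k-\Delta^{(k)})$ units of service during $[C_{-k},C_0]$, which gives the second.
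\end{proof}

\subsection{Bounds for the waiting time and the workload}

To bound the wait from below, we remove the unfinished services one at a time, as in Lindeberg's replacement method.

\begin{lemma}\label{lem:W}
There is a constant $K_0$, depending only on $\Lambda$, such that if $\delta_0=K_0c\eps\le1$, then
\begin{equation}\label{eq:Wlower}
\PP(W>x)\ge(1-\delta_0)\,\varphi\big((1+\delta_0)x\big),\qquad x\in\mathbb R .
\end{equation}
Moreover, for any value of $c\eps$,
\begin{equation}\label{eq:Wsmall}
\PP(W\le x)\le K\eps(c+x),\qquad x\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
We may take $x\ge0$. Lemma~\ref{lem:unfinished} gives $W_0\ge U'$, where $U'=\sup_{k\ge0}(R_k-\Delta^{(k)})$. Let $U^{(j)}=\sup_{k\ge0}(R_k-\Delta^{(\min\{k,j\})})$, so that $U^{(0)}=U_0$. For $j\ge1$,
\begin{equation}\label{eq:hybrid}
U^{(j)}=\max\Big\{\max_{k<j}\big(R_k-\Delta^{(k)}\big),\ R_j-\Delta^{(j)}+U_{-j}\Big\}.
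\end{equation}
The same expression with $\Delta^{(j-1)}$ in the last term equals $U^{(j-1)}$. If $U^{(j)}\le x<U^{(j-1)}$, then $E_j$ occurs and $U_{-j}$ lies in an interval of length $s_{-j}$. The event $E_j$ and this interval are determined by $(s_{-i},T_{-i})_{1\le i\le j}$, which is independent of $U_{-j}$. By \eqref{eq:conc},
\[
\PP(U^{(j-1)}>x)-\PP(U^{(j)}>x)\le K\eps\,\EE\big[(1+s_{-j})\one_{E_j}\big].
\]
Summing, and using Lemma~\ref{lem:unfinished} and \eqref{eq:U}, we get $\PP(U^{(j)}>x)\ge\varphi(x)-Kc\eps$ for all $j$. Since $R_j+U_{-j}\to-\infty$ in probability, \eqref{eq:hybrid} gives the same bound for $U'$. Hence, for a suitable $K_0$,
\[
\PP(U'>y)\ge(1-\delta_0/2)e^{-\theta y},\qquad 0\le y\le1/\theta .
\]

We extend this to higher levels by the usual restart argument for the maximum of a random walk. Stop at the first $k$ for which $R_k-\Delta^{(k)}>x$. For $j>k$, deleting the terms $i\le k$ from the sum that defines $E_j$ can only enlarge $E_j$. The later increments thus dominate those of an independent copy of the original process. This gives $\PP(U'>x+y)\ge\PP(U'>x)\PP(U'>y)$. Divide $x$ into $\max\{1,\lceil\theta x\rceil\}$ equal parts. If $\delta_0\le1$, then
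\[
\PP(U'>x)\ge e^{-\theta x}(1-\delta_0/2)^{1+\theta x}\ge(1-\delta_0)e^{-(1+\delta_0)\theta x}.
\]
This proves \eqref{eq:Wlower}, which implies $\PP(W\le x)\le\delta_0+2\theta x$. If $\delta_0>1$, then \eqref{eq:Wsmall} is trivial.
\end{proof}

For the workload, we use the fact that a longer service can only reduce later idleness.

\begin{lemma}\label{lem:X}
We have $\EE[J_{-1}X_0]\le Kc\eps$, and
\[
\sup_x|\PP(X>x)-\varphi(x)|\le Kc\eps,\qquad \int_{\mathbb R}|\PP(X>x)-\varphi(x)|\,dx\le Kc .
\]
\end{lemma}
\begin{proof}
Write $J=J_{-1}$. Lemma~\ref{lem:exp} applies to \eqref{eq:X}, so $\EE[J]=\eps$. If $J>0$, then $C_0=0$. In that case $X_0\le\Delta$, and $W_{-j}\le|A_{-j}|$ for every $j\ge1$. Taking $j=1$ and using \eqref{eq:Wsmall}, we get $\EE[J^2]\le K\eps\EE[T^2(c+T)]\le Kc\eps$.

We bound $\EE[J\Delta]$ using the two events in \eqref{eq:split}. The function
\[
f_j(u)=u\one\{a(j-1)\le c(1+u)\}
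\]
is nondecreasing on $[0,\infty)$. Given all the other service and inter-arrival times, $J$ is a nonincreasing function of $s_{-j}$. Chebyshev's association inequality gives
\[
\sum_{j\ge1}\EE[Jf_j(s_{-j})]\le\eps\sum_{j\ge1}\EE[f_j(s)]\le Kc\eps .
\]
For the other event, we use $J\le T_{-1}\one\{W_{-j}\le|A_{-j}|\}$ and condition on $(S_n,T_n)_{n\ge-j}$. By \eqref{eq:Wsmall},
\[
\EE\big[Js_{-j}\one_{E_j^*}\big]\le K\eps\,\EE\big[T_{-1}(c+|A_{-j}|)\big]\,\PP(E_j^*)\le K\eps(c+j)e^{-2a^2(j-1)} .
\]
These terms also sum to at most $Kc\eps$. Thus $\EE[J(X_0+J)]\le Kc\eps$, and Lemma~\ref{lem:exp} applies with $b=Kc$.
\end{proof}

\section{Multiple Infections with Many Servers}\label{sec:many}

In this section we pass from the workload to the count $N$. Roughly speaking, $F$ counts the sums $\sigma_i$ below $X_0-\ell$, and $B$ counts the arrival times $A_j$ below the same level. Replacing these counts by their means on each sample path would leave an error of order $\sqrt\eps$. To reach order $\eps$, we express the event $\{N\ge k\}$ through the state found by customer $-k$. That state is independent of the later fluctuations, which then cancel to first order.

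\subsection{Merging the earlier and later customers}

Start with $i_0=j_0=0$. If $\sigma_{i_k}\le A_{j_k}$, set $(i_{k+1},j_{k+1})=(i_k+1,j_k)$. Otherwise set $(i_{k+1},j_{k+1})=(i_k,j_k+1)$. Thus each step advances the sum that is behind, and $i_k+j_k=k$. Let $Z_k^-$ and $Z_k^+$ be the minimum and maximum of $\sigma_{i_k}$ and $A_{j_k}$. These variables depend only on $s_{-1},\dots,s_{-k}$ and $T_0,\dots,T_{k-1}$.

Each choice depends only on increments already used. By induction on $k$, the unused increments of the two sums are therefore independent of the first $k$ steps and have their original joint distribution.

\begin{lemma}\label{lem:merge}
Let $\nu=\rho/(1+\rho)+\eps$, which lies in $[\frac12,\frac12+\eps]$. For $k\ge1$ we can write
\[
Z_k^\pm-R_k=\nu k+\Gamma_k+\Xi_k^\pm,\qquad \EE[\Gamma_k]=0,\quad \EE[\Gamma_k^2]\le Kk,\quad \EE|\Xi_k^\pm|\le K .
\]
Moreover, $\PP(Z_k^-<k/4)\le K/k$.
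\end{lemma}
\begin{proof}
We use Lorden's inequality \cite{lorden}. For i.i.d.\ positive increments with first two moments $m_1$ and $m_2$, the expected number of partial sums in $[0,y]$, including the empty sum, is at most $y/m_1+m_2/m_1^2$.

Suppose that $Z_k^+>Z_k^-$. Let $n$ be the last step that advanced the sum which leads after step $k$, and let $y$ be the size of that step. This sum was not ahead just before step $n$. So $Z_k^+-Z_k^-\le y$, and the next $k-n$ increments of the other sum total at most $y$. Summing over $m=k-n$, with $s$ and $T$ independent of both sums, gives
\[
\EE\big[(Z_k^+-Z_k^-)^2\big]\le\sum_{m\ge0}\Big(\EE\big[s^2\one\{A_m\le s\}\big]+\EE\big[T^2\one\{\sigma_m\le T\}\big]\Big)\le K .
\]
The last step uses Lorden's inequality and the third moments.

Next, $M_k=\sigma_{i_k}/\rho+A_{j_k}-k$ is a martingale with mean zero and $\EE[M_k^2]\le kv$. The quantity $\frac{\rho}{1+\rho}(k+M_k)$ is a weighted average of $\sigma_{i_k}$ and $A_{j_k}$. Hence
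\[
Z_k^\pm=\frac{\rho}{1+\rho}(k+M_k)+\Xi_k^\pm,\qquad |\Xi_k^\pm|\le Z_k^+-Z_k^- .
\]
Take $\Gamma_k=\frac{\rho}{1+\rho}M_k-(R_k+\eps k)$. The final claim follows from Chebyshev's inequality, since $\rho/(1+\rho)\ge1/3$.
\end{proof}

\subsection{Lower bound on the number of long overlaps}

For a lower bound, we work with the times at which services start. These remain ordered even though the departures do not.

\begin{lemma}\label{lem:lower}
There is a constant $K_1$, depending only on $\Lambda$, such that if $\delta=K_1c\eps\le1$, then
\[
\PP(N\ge k)\ge(1-\delta)\,e^{-(1+\delta)\theta(\ell+\nu k)},\qquad k\ge1 .
\]
\end{lemma}
\begin{proof}
We will take $K_1\ge K_0$, so that \eqref{eq:Wlower} applies. Write $i=i_k$ and $j=j_k$. If
\begin{equation}\label{eq:starts}
C_{-i}>\ell\qquad\text{and}\qquad C_0>\ell+A_j,
\end{equation}
then $O_n>\ell$ for all $n\ne0$ with $-i\le n\le j$, and so $N\ge k$.

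Let $\widetilde\Delta$ be the sum $\Delta^{(k-i)}$ computed from the shifted sequence $s_{-i-1},s_{-i-2},\dots$. This sequence consists of unused increments, so $\EE[\widetilde\Delta]\le\EE[\Delta]\le Kc$. Apply Lemma~\ref{lem:unfinished} at customers $0$ and $-i$, and note that $C_{-k}+\sigma_k=W_{-k}+R_k$. We obtain
\[
C_0\ge W_{-k}+R_k-\Delta^{(k)},\qquad C_{-i}\ge W_{-k}+R_k-\sigma_i-\widetilde\Delta .
\]
Thus \eqref{eq:starts} holds whenever
\[
W_{-k}>\ell+Z_k^+-R_k+\Delta^{(k)}+\widetilde\Delta=x+\Gamma_k+\Xi ,
\]
where $x=\ell+\nu k\ge k/2$ and $\EE|\Xi|\le Kc$. The right side depends only on $(S_n,T_n)_{n\ge-k}$, so it is independent of $W_{-k}$. Put $\theta'=(1+\delta_0)\theta$. By \eqref{eq:Wlower} and the inequality $e^{-u}\ge1-u$,
\[
\PP(N\ge k)\ge(1-\delta_0)e^{-\theta'x}\Big(1-\theta'\,\EE\big[\max\{\Gamma_k+\Xi,-x\}\big]\Big).
\]
Finally, $\max\{\Gamma_k+\Xi,-x\}\le\Gamma_k+\Gamma_k^2/(4x)+|\Xi|$, and the right side has mean at most $Kc$. Since $\theta'\le K\eps$, the lemma follows.
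\end{proof}

\subsection{Upper bound on the number of long overlaps}

For an upper bound, we must also account for idle time between the arrivals of customers $-k$ and $0$.

\begin{lemma}\label{lem:upper}
For all $k\ge1$,
\[
\PP(N\ge k)\le e^{-\theta(\ell+\nu k)}+Kc\eps,\qquad\text{and}\qquad \EE[N]\le\frac2\theta e^{-\theta\ell}+Kc .
\]
\end{lemma}
\begin{proof}
We have $D_0\le X_0+S_0$, where $S_0$ is independent of $X_0$ and $\EE[S_0]\le c$. The function $\varphi$ is $\theta$-Lipschitz, so Lemma~\ref{lem:X} gives $\PP(N\ge1)\le\PP(D_0>\ell)\le e^{-\theta\ell}+Kc\eps$. Changing $k$ by at most $c+1$ changes $e^{-\theta(\ell+\nu k)}$ by at most $Kc\eps$. For the first claim it therefore suffices to prove
\begin{equation}\label{eq:goal}
\PP(N>k+c)\le\varphi(x)+Kc\eps,\qquad x=\ell+\nu k,\quad k\ge1 .
\end{equation}

\emph{Step 1: reduction to the workload.} Suppose that $X_0+S_0\le\ell+Z_k^-$. Then $D_0\le\ell+A_{j_k}$, so $B\le j_k$. For $h\ge i_k$, Equation~\eqref{eq:X} gives
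\[
C_{-h}\le A_{-h}+X_{-h}\le X_0-\sigma_h\le\ell .
\]
Such a customer is counted in $F$ only if they are in service at time $\ell$. Hence $F\le i_k+c$. We conclude that $N>k+c$ implies $X_0+S_0>\ell+Z_k^-$.

\emph{Step 2: removal of the idle time.} Let
\[
L=\sum_{i=0}^{k-1}J_{-i-1}\one\{X_{-i}>k/12\}.
\]
By stationarity and Lemma~\ref{lem:X}, $\PP(L>1)\le\EE[L]\le12\,\EE[J_{-1}X_0]\le Kc\eps$. If there is no $i\in\{0,\dots,k-1\}$ with $J_{-i-1}>0$ and $X_{-i}\le k/12$, then $X_0=X_{-k}+R_k+L$. Otherwise take the smallest such $i$. Then $X_0\le k/12+R_i+L$. Also $W_{-i}=0$, which implies $W_{-k}\le|A_{-k}|$. Together with Step 1, this gives
\begin{equation}\label{eq:three}
\begin{split}
\PP(N>k+c)\le Kc\eps&+\PP\big(X_{-k}>x+\Gamma_k+\Xi_k^--S_0-1\big)\\
&+\PP\big(\{W_{-k}\le|A_{-k}|\}\cap\mathcal B\big),
\end{split}
\end{equation}
where $\mathcal B=\{k/12+\max_{0\le i\le k}R_i+1+S_0>Z_k^-\}$.

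\emph{Step 3: the last term of \eqref{eq:three}.} On $\mathcal B$ we have $Z_k^-<k/4$, or $\max_{i\le k}R_i>k/12$, or $1+S_0>k/12$. Lemma~\ref{lem:merge}, Kolmogorov's inequality and Markov's inequality give $\PP(\mathcal B)\le Kc/k$. The variable $W_{-k}$ is independent of $(A_{-k},\one_{\mathcal B})$. By \eqref{eq:Wsmall}, the last term is at most
\[
K\eps\,\EE\big[(c+|A_{-k}|)\one_{\mathcal B}\big]
\le K\eps\Big(c+2k\PP(\mathcal B)+\EE\big[(|A_{-k}|-2k)^+\big]\Big)\le Kc\eps .
\]
Here we used $\EE[(|A_{-k}|-2k)^+]\le\Var[A_{-k}]/(4k)\le K$.

\emph{Step 4: the middle term of \eqref{eq:three}.} The variable $X_{-k}$ is independent of the other variables in this term. By Lemma~\ref{lem:X} and the Lipschitz bound, the term is at most $\EE[\varphi(x+\Gamma_k)]+Kc\eps$. For all real $y$,
\[
\varphi(x+y)\le\varphi(x)+\varphi'(x)y+4\theta y^2/x .
\]
Indeed, if $|y|\le x/2$, the Taylor remainder is at most $\frac12\theta^2e^{-\theta x/2}y^2\le\theta y^2/x$. If $|y|>x/2$, it is at most $2\theta|y|\le4\theta y^2/x$. Since $\Gamma_k$ has mean zero and $\EE[\Gamma_k^2]\le Kx$, we get $\EE[\varphi(x+\Gamma_k)]\le\varphi(x)+K\eps$. This proves \eqref{eq:goal}.

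\emph{Step 5: the mean.} By stationarity, $O_n$ and $O_{-n}$ have the same distribution, so $\EE[N]=2\EE[B]$. Also $B\le\#\{n\ge1:A_n<X_0+S_0-\ell\}$, and these arrival times are independent of $X_0+S_0$. Lorden's inequality and Lemma~\ref{lem:X} give
\[
\EE[B]\le\int_\ell^\infty\PP(X>u)\,du+\EE[S_0]+K\le\frac1\theta e^{-\theta\ell}+Kc .\qedhere
\]
\end{proof}

\subsection{Probability of at least $k$ infections}

We can now combine the two bounds and keep only the infectious customers. We return to general $\lambda$ and $\rho$.

\begin{theorem}\label{thm:main}
Consider the first-come, first-served $GI/GI/c$ queue in steady state, and suppose that \eqref{eq:assume} holds. Let $g_k$ be given by \eqref{eq:g}. There is a constant $K$, depending only on $\Lambda$, such that for all $c\ge1$, $\rho\in(0,1)$, $p\in(0,1]$ and $\ell\ge0$,
\begin{align}
\sup_{k\ge1}\big|\PP(N_I\ge k)-g_k\big|&\le Kc(1-\rho),\label{eq:kolm}\\
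\sum_{k\ge1}\big|\PP(N_I\ge k)-g_k\big|&\le Kcp.\label{eq:wass}
\end{align}
\end{theorem}
\begin{proof}
The statement does not depend on the time unit, so take $\lambda=1$. First let $p=1$. Then $N_I=N$ and $g_k=r^ke^{-\theta\ell}$ with $r=2/(2+\theta)$, so that $\sum_kg_k=2e^{-\theta\ell}/\theta$.

Suppose that $\rho\ge1/2$ and $\delta=K_1c\eps\le1$. We have $\theta/(2+\theta)\le\log(1/r)\le\theta/2$ and $\frac12\le\nu\le\frac12+\eps$. So \eqref{eq:rates} gives
\[
0\le g_k-e^{-\theta(\ell+\nu k)}\le K\eps .
\]
Let $l_k$ be the lower bound in Lemma~\ref{lem:lower}. By \eqref{eq:rates} again, $0\le e^{-\theta(\ell+\nu k)}-l_k\le2\delta$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} now give \eqref{eq:kolm}. Next, $\sum_{k\ge1}e^{-uk}\ge1/u-1$ for $u>0$, and therefore
\[
\sum_{k\ge1}l_k\ge\frac{(1-\delta)e^{-(1+\delta)\theta\ell}}{(1+\delta)\theta\nu}-1
\ge\frac2\theta\big(e^{-\theta\ell}-Kc\eps\big)-1\ge\frac2\theta e^{-\theta\ell}-Kc .
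\]
Since $l_k$ is at most both $\PP(N\ge k)$ and $g_k$, Lemma~\ref{lem:upper} gives
\[
\sum_{k\ge1}|\PP(N\ge k)-g_k|\le\EE[N]+\sum_{k\ge1}g_k-2\sum_{k\ge1}l_k\le Kc .
\]

In the remaining cases $c\eps\ge1/K$, so \eqref{eq:kolm} is trivial. For \eqref{eq:wass} it is enough to show that $\EE[N]$ and $2/\theta$ are at most $Kc$. If $\rho\ge1/2$, this follows from Lemma~\ref{lem:upper} and $1/\theta\le K/\eps\le Kc$. If $\rho<1/2$, then $2/\theta=\rho v/\eps\le K$. Multiplying all service times by $1/(2\rho)$ preserves \eqref{eq:assume}, makes the utilization $1/2$, and cannot decrease any overlap. Hence $\EE[N]\le Kc$ in this case too.

For general $p$, let $b_{n,k}=\binom{n-1}{k-1}p^k(1-p)^{n-k}$ for $n\ge k\ge1$. This is the probability that the $k$th success occurs at the $n$th trial. Then
\[
\PP(N_I\ge k)=\sum_{n\ge k}b_{n,k}\,\PP(N\ge n),\qquad
g_k=\sum_{n\ge k}b_{n,k}\,r^ne^{-\theta\ell},
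\]
where the second identity uses $pr/(1-(1-p)r)=2p/(\theta+2p)$. Since $\sum_nb_{n,k}=1$ and $\sum_kb_{n,k}=p$, both bounds follow from the case $p=1$.
\end{proof}

The left sides of \eqref{eq:kolm} and \eqref{eq:wass} are the Kolmogorov and Wasserstein distances to the approximating law. Taking $k=1$, or summing over $k$, gives the following.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main},
\[
\left|\PP(I)-\frac{2\lambda p}{\theta+2\lambda p}e^{-\theta\ell}\right|\le Kc\min\{p,1-\rho\},
\qquad
\left|\EE[N_I]-\frac{2\lambda p}{\theta}e^{-\theta\ell}\right|\le Kcp .
\]
\end{corollary}

For $\rho\ge1/2$ we have $g_1\ge K^{-1}\min\{1,p/(1-\rho)\}e^{-\theta\ell}$. The \emph{relative} error in the probability of infection is then at most $Kc(1-\rho)e^{\theta\ell}$, however rare the disease is.

\begin{remark}
The number of customers infected by a tagged infectious customer is binomial with parameters $N$ and $1-p$. For $p<1$, both results therefore apply to it with $1-p$ in place of $p$. The bounds are also uniform in $\ell$. They remain valid if the tagged customer has an independent random threshold $\Theta$ and $e^{-\theta\ell}$ is replaced by $\EE[e^{-\theta\Theta}]$. Both extensions follow those made in \cite{np} for the $M/M/1$ queue.
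\end{remark}

\section{Numerical Insights and Sharpness}\label{sec:sharp}

\subsection{Single server numerical results}

Table~\ref{tab} compares Theorem~\ref{thm:single} with values reported in \cite{np}. Our formulas account for most of the gap between the formulas and the simulations of that paper.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Queue & $\lambda$ & Simulation in \cite{np} & Formula in \cite{np} & Theorem~\ref{thm:single}\\\hline
$D/M/1$ & .50 & .129 & .136 & .130\\
$D/M/1$ & .75 & .416 & .435 & .415\\
$D/M/1$ & .90 & .719 & .733 & .716\\\hline
$M/D/1$ & .50 & .339 & .358 & .339\\
$M/D/1$ & .75 & .610 & .636 & .609\\
$M/D/1$ & .90 & .825 & .843 & .825\\\hline
\end{tabular}
\caption{The probability of infection for $\mu=1$, $p=0.5$ and $\ell=0.5$.}
\label{tab}
\end{table}

\subsection{Sharpness of the error bounds}

The probability of infection alone is enough to show that the orders in Theorem~\ref{thm:main} cannot be improved.

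\begin{proposition}\label{prop:sharp}
Let $\ell=0$ and $\eps=1-\rho$.
\begin{enumerate}
\item[(a)] In the $M/M/c$ queue with $c\ge2$, $c\eps\le1/10$ and $p\le\eps$, we have $\PP(I)-g_1\ge cp/9$.
\item[(b)] In the $M/D/1$ queue with $p=1$, we have $\PP(I)-g_1=\eps(1-e^{-\rho})$.
\item[(c)] Fix a service distribution with $\EE[S^2]<\infty$ and $\EE[S^3]=\infty$. In the $M/G/1$ queue with $p=\eps$, we have $(g_1-\PP(I))/\eps\to\infty$ as $\rho\uparrow1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $Q$ be the number of customers found on arrival, which has the time-stationary distribution, and let $\pi=\PP(Q<c)$. The balance equations give $\PP(Q=c-2)\ge\PP(Q=c-1)/2$, so $\PP(Q\le c-2)\ge\pi/3$. The mean number of idle servers is $c\eps$, and hence $\pi\le3c\eps/4$.

At $\ell=0$, the count $N$ is $Q$ plus the number of arrivals during the tagged sojourn. Given $Q$, the wait is a sum of $(Q-c+1)^+$ exponential variables with rate $c\mu$. Thus
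\[
(1+c\rho p)(1-\PP(I))=\EE\big[(1-p)^Q(1+\rho p)^{-(Q-c+1)^+}\big].
\]
Put $u=1-g_1=\eps/(\eps+2\rho p)\ge1/3$. Since $\PP(Q=c+m)=(1-\pi)\eps\rho^m$ for $m\ge0$, the right side is at most
\begin{align*}
\pi+(1-\pi)(1-p)^cu
&=u\Big(1+\frac{2\rho p\pi}{\eps}-(1-\pi)\big(1-(1-p)^c\big)\Big)\\
&\le u\big(1+1.5\,c\rho p-0.87\,cp\big).
\end{align*}
Here we used $\pi\le0.075$ and $1-(1-p)^c\ge0.95\,cp$. As $1+c\rho p\le1.1$, it follows that $1-\PP(I)\le u(1-cp/3)\le u-cp/9$.

(b) Here $\PP(N=0)=\eps e^{-\rho}$, while $v=1$ gives $1-g_1=\eps$.

(c) Take $\mu=1$, so that $\lambda=\rho$, and let $m=\EE[S^2]/2=v/2$. Then $1-g_1=1/(1+2m)+O(\eps)$. In Theorem~\ref{thm:single}(b) we have $\alpha=\rho\eps$, $\beta=1-\alpha+O(\eps^2)$ and $\kappa=\alpha(1+O(\eps))$. By \eqref{eq:rates}, $1-\PP(I)=\Psi(2\alpha)+O(\eps)$. Define
\[
\omega(x)=x^{-2}\,\EE\big[1-xS+x^2S^2/2-e^{-xS}\big]\in[0,m].
\]
The Pollaczek--Khinchine formula reads $\Psi(x)=\eps\,\EE[e^{-xS}]/(\eps+\rho x(m-\omega(x)))$. Therefore
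\[
g_1-\PP(I)=\frac{1}{1+2m-2\omega(2\alpha)}-\frac1{1+2m}+O(\eps).
\]
By Fatou's lemma, $\liminf_{x\downarrow0}\omega(x)/x\ge\EE[S^3]/6=\infty$, which proves the claim.
\end{proof}

Part (a) attains the order in \eqref{eq:wass}, and with $p=\eps$ it attains the order in \eqref{eq:kolm}. In particular, the factor $c$ is necessary in both. Part (b) shows that an error of order $1-\rho$ can occur with one server. Part (c) shows that both bounds fail without the third moment of the service time.

\section{Conclusion}\label{sec:conclusion}

In this paper, we extended the $M/M/1$ infection law of \cite{np} to the $GI/GI/c$ queue under the moment condition \eqref{eq:assume}, with errors of optimal order. When the mean number of idle servers is small, the risk is governed to leading order by the first two moments of the arrival and service distributions. For one server we also obtained exact probabilities of infection.

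Several questions remain. We do not have an exact formula for $c\ge2$ and $\ell>0$. It would also be useful to have an approximation for systems with many idle servers, such as those in the Halfin--Whitt regime. Finally, one could ask for a version of Theorem~\ref{thm:main} in which exposure accumulates across infectious customers, a mechanism suggested in \cite{np}.

\end{document}
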